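# CONVERGENCE OF THE SAMPLE AVERAGE APPROXIMATION METHOD FOR MONOTONE STOCHASTIC VARIATIONAL INEQUALITIES WITH MULTIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether sample average solutions of a monotone stochastic variational inequality can converge to one point when the true problem has a continuum of solutions. The feasible set is compact, the mapping is continuous with a square-integrable bound, and the regularized gap function gives a Hölder error bound of order $\gamma$. The sampled gap function is minimized up to the tolerance $N^{-p}$, where $N$ is the sample size and $1<p<1+\gamma$. When the solution set is a polytope, necessary and sufficient conditions are found for convergence in probability and with probability 1. The former is possible exactly when the polytope has even dimension, and the latter exactly when its dimension is a multiple of four. For regular tolerances closer to $1/N$, the dimensions allowing convergence with probability 1 are determined by the Radon–Hurwitz numbers. Examples show that the restrictions on the solution set and on the tolerance cannot be dropped.

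**Key words** Convergence, gap function, Radon–Hurwitz number, random walk, sample average approximation method, stochastic variational inequality.

## 1 Introduction

Monotone variational inequalities describe convex programs, zero-sum games and many other equilibrium models [1]. Such models often have more than one equilibrium. If their data are estimated by sampling, it matters whether the computed equilibrium settles down as the sample grows.

Let $S\subset\Re^n$ be compact and convex, let $F:S\times\Omega\to\Re^n$, and put $f(x)=\mathrm E[F(x,\omega)]$. We study the problem of finding $x^*\in S$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in S.\tag{1}$$
Its solution set $X^*$ is the set of zeros in $S$ of Fukushima's regularized gap function [2]
$$g(x)=\max_{y\in S}\Big\{\langle f(x),x-y\rangle-\frac\alpha2\|x-y\|_G^2\Big\},\tag{2}$$
where $\alpha>0$, $G$ is symmetric positive definite and $\|z\|_G^2=\langle z,Gz\rangle$. Jiang and Xu [3] used this reformulation for stochastic approximation. The sample average approximation (SAA) method of Wang, Lin, Gao and Ali [4] draws independent copies $\omega^1,\omega^2,\dots$ of $\omega$ and minimizes over $S$ the function $g_N$ obtained from (2) on replacing $f$ by
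$$f_N(x)=\frac1N\sum_{j=1}^NF(x,\omega^j).$$
They proved that the cluster points of the minimizers lie in $X^*$. They also proved that the whole sequence converges with probability 1 under a strong monotonicity condition, which makes $X^*$ a singleton [4, Theorems 5 and 6]. We ask whether this second conclusion can hold when $X^*$ is not a singleton. In other words, can sampling alone select an equilibrium?

The convergence results for SAA that we know of concern a locally unique solution, the distance to $X^*$, or the sampled operator itself [5–8]. For problems with several solutions, the known results point toward oscillation. Feldman and Tucker [9] showed that sample quantiles oscillate when the true quantile is not unique. Evans and Jaffe [10] studied set limits of empirical Fréchet means, and Blanchard and Jaffe [11] found the tolerances for which near-minimizers recover the whole mean set. Liu, Bunea and Niles-Weed [12] obtained limit laws for solution sets of linear programs with random right-hand sides. All of [9–12] treat minimization problems.

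Variational inequalities behave differently, because the noise can act as a rotation of $X^*$. We assume continuity, monotonicity, a square-integrable bound and an error bound of order $\gamma$, and we consider the points with $g_N(x)\le N^{-p}$, where $1<p<1+\gamma$. Suppose that $X^*$ is a polytope of dimension $k\ge1$. Then these points converge with probability 1 if and only if two conditions hold:

- the noise along $X^*$ consists of infinitesimal rotations about one relative interior point;
- the singular rotations have codimension at least three in the span of this noise.

This can happen exactly when $4$ divides $k$. With the tolerance $1/(N\log N)$, convergence with probability 1 can happen exactly when $8$ divides $k$. The two conditions also imply convergence of the exact minimizers, and no weaker condition on $X^*$ and the noise along it does so. To our knowledge, these results are new. Their proofs combine a version of the Dvoretzky–Erdős test [13, 14] with Adams' theorem on vector fields on spheres [15].

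Section 2 describes the noise on $X^*$, and Section 3 proves the test for random walks that we need. The convergence theorems are in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2 The Noise on the Solution Set

We use the following assumptions.

A1) The set $S$ is nonempty, compact and convex.

A2) The mapping $F$ is measurable in $\omega$, and $F(\cdot,\omega)$ is continuous and monotone on $S$ for every $\omega$.

A3) One has $\sup_{x\in S}\|F(x,\omega)\|\le\phi(\omega)$, where $\mathrm E[\phi^2]<\infty$.

A4) There are $c_0>0$ and $\gamma\in(0,1]$ such that $\mathrm{dist}(x,X^*)\le c_0\,g(x)^{\gamma/2}$ on $S$.

Under A1)–A3), $X^*$ is nonempty, compact and convex, $g$ and $g_N$ are continuous, and $\min_Sg_N=0$ [1, 2]. Throughout, $k=\dim X^*\ge1$ and $D=\mathrm{diam}\,S$. The letters $c,C$ denote positive nonrandom constants that may change from line to line.

We shall use three facts about semialgebraic sets.

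F1) (Łojasiewicz inequality [19, Corollary 2.6.7]) If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $u^{-1}(0)\subseteq v^{-1}(0)$, then $|v|^b\le C|u|$ for some integer $b\ge1$.

F2) A semialgebraic set of dimension $l$ contains an $l$-dimensional $C^1$ submanifold, and its image under a semialgebraic map has dimension at most $l$ [19, Chapter 2].

F3) If $W$ is semialgebraic of dimension $l$, there is $C$ such that, for $0<r\le R$, the intersection of $W$ with any ball of radius $R$ is covered by $C(R/r)^l$ balls of radius $r$ [20, Chapter 5].

By F1), assumption A4) holds whenever $S$ and $f$ are semialgebraic. If $S$ is a polytope and $f$ is affine, then $X^*$ is a polytope and one can take $\gamma=1$. Indeed, $g$ dominates a multiple of the squared natural residual [2], and Robinson's error bound [21] applies to that residual.

Let $L$ be the linear space parallel to $\mathrm{aff}\,X^*$, and let $\Pi$ be the orthogonal projection onto $L$. We call an affine map $B:\mathrm{aff}\,X^*\to L$ *skew* if its linear part $A_B:L\to L$ is skew-symmetric. For such a map,
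$$\langle B(x),x-y\rangle=\langle B(y),x-y\rangle.\tag{3}$$
The first lemma rests on the classical description of infinitesimal rigid motions.

**Lemma 1** *Assume* A1)–A3)*. For almost every $\omega$, there is a skew map $B_\omega$ with $\Pi F(x,\omega)=B_\omega(x)$ on $X^*$. It is square integrable and has mean zero.*

*Proof* For $x,y\in X^*$, the numbers $\langle f(x),y-x\rangle$ and $\langle f(y),x-y\rangle$ are nonnegative, and their sum is nonpositive by monotonicity. Hence both vanish, and $\Pi f=0$ on $X^*$. The nonnegative variable $\langle F(x,\omega)-F(y,\omega),x-y\rangle$ therefore has mean zero. By continuity and separability, for almost every $\omega$ it vanishes for all $x,y\in X^*$.

Fix such an $\omega$, put $h=\Pi F(\cdot,\omega)$, and choose affinely independent $y_0,\dots,y_k\in X^*$. For $x\in X^*$,
$$\langle h(x),y_i-y_0\rangle=\langle h(y_0),x-y_0\rangle-\langle h(y_i),x-y_i\rangle.$$
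Thus $h$ is affine on $X^*$, and its linear part $A$ satisfies $\langle Az,z\rangle=0$ on $L$. The map depends linearly on $h(y_0),\dots,h(y_k)$, which are square integrable with mean zero. ∎

Set $B_\omega=0$ on the exceptional null set. Let $V$ be the smallest linear space of skew maps that contains $B_\omega$ almost surely, and fix a Euclidean norm on $V$. Then $B_\omega$ has a nonsingular covariance on $V$.

**Definition 1** A *center* is a point $x^\circ$ of the relative interior $\mathrm{ri}\,X^*$ at which every $B\in V$ vanishes. The *rotation index* $d$ is the codimension in $V$ of the real algebraic cone
$$\Sigma=\{B\in V:\det A_B=0\}.$$

For instance, a point of $\mathrm{ri}\,X^*$ that solves the problem in every scenario is a center. Each example in [4] has a solution common to all scenarios.

Let $s(B)$ be the smallest singular value of $A_B$, so that $s(B)\le C\,\mathrm{dist}(B,\Sigma)$. For $y\in X^*$, put
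$$\Gamma(B,y)=\max_{y'\in X^*}\langle B(y),y-y'\rangle\ge0.$$
This function is continuous and positively homogeneous in $B$, and it is Lipschitz in $y$ with constant $C\|B\|$.

**Lemma 2** *For each $x^\circ\in X^*$ there is $r_0>0$ such that the following statements hold for every skew map $B$ with $B(x^\circ)=0$.*

1) *Let $x^\circ\in\mathrm{ri}\,X^*$. Then $\Gamma(B,y)\ge r_0s(B)\|y-x^\circ\|$ on $X^*$. Moreover, there is a unit vector $v\in L$ such that $x^\circ\pm r_0v\in X^*$ and $\Gamma(B,x^\circ\pm r_0v)\le r_0Ds(B)$.*

2) *Let $X^*$ be a polytope and $x^\circ\notin\mathrm{ri}\,X^*$. Then $\Gamma(B,y)=0$ for some $y\in X^*$ with $\|y-x^\circ\|=r_0$.*

*Proof* Write $A=A_B$. Skew-symmetry gives
$$\Gamma(B,y)=\max_{y'\in X^*}\langle A(y-x^\circ),x^\circ-y'\rangle.\tag{4}$$

1) Choose $r_0$ so that $X^*$ contains the closed ball of radius $r_0$ about $x^\circ$ in $\mathrm{aff}\,X^*$. Then (4) lies between $r_0\|A(y-x^\circ)\|$ and $D\|A(y-x^\circ)\|$. Take $v$ with $\|Av\|=s(B)$.

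2) This is a form of Tucker's theorem on skew-symmetric matrices [22]. The cone $\mathcal C$ generated by $X^*-x^\circ$ is closed, has interior points in $L$, and differs from $L$. Its dual cone $\mathcal C^*\subset L$ thus contains some $\nu\ne0$, and $-\nu\notin\mathcal C^*$.

For $t>0$, the variational inequality on $\mathcal C$ for the strongly monotone map $z\mapsto Az+tz-\nu$ has a solution $z_t$, and $Az_t+tz_t-\nu\in\mathcal C^*$. Hence $z_t\neq0$ and $Az_t+tz_t\in\mathcal C^*$. A cluster point $v$ of $z_t/\|z_t\|$ as $t\downarrow0$ is a unit vector of $\mathcal C$ with $Av\in\mathcal C^*$.

Since $X^*$ is a polytope, there is $r_0>0$ such that $x^\circ+r_0z\in X^*$ for all unit vectors $z\in\mathcal C$. By (4), $y=x^\circ+r_0v$ has the required property. ∎

Write $k=2^{4a+b}l$ with $l$ odd and $0\le b\le3$. The *Radon–Hurwitz number* of $k$ is $\rho(k)=8a+2^b$. Thus $\rho(k)\ge2$ if and only if $k$ is even. Each of the inequalities $\rho(k)\ge3$ and $\rho(k)\ge4$ holds if and only if $4$ divides $k$.

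By the theorem of Hurwitz and Radon [17], there are skew-symmetric $k\times k$ matrices $A_1,\dots,A_{\rho(k)-1}$ with
$$\Big\|\sum_iw_iA_iz\Big\|=\|w\|\,\|z\|\qquad\text{for all }w,z.\tag{5}$$
Adams [15] proved that the unit sphere of $\Re^k$ carries at most $\rho(k)-1$ continuous tangent vector fields that are linearly independent at every point. We apply this to spaces of matrices, as in [16].

**Lemma 3** *There is a $d$-dimensional subspace $U\subseteq V$ with $U\cap\Sigma=\{0\}$. Consequently, $d\le\rho(k)-1$.*

*Proof* Suppose that $U\cap\Sigma=\{0\}$ and $\dim U<d$. By F2), $\dim(\Sigma+U)<\dim V$, so some $B\in V$ lies outside $\Sigma+U$. As $\Sigma$ is invariant under real scalars, $U+\Re B$ meets $\Sigma$ only at $0$. The first assertion follows by induction.

If $B^1,\dots,B^d$ is a basis of $U$, the fields $z\mapsto A_{B^i}z$ are tangent to the unit sphere of $L$ and independent at every point. Adams' theorem gives the second assertion. ∎

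## 3 Escape of a Random Walk from a Cone

For $W=\{0\}$, the next theorem is the test of Dvoretzky and Erdős [13]; see [14] for general step distributions. We adapt the usual occupation-time and second-moment arguments to cones.

**Theorem 1** *Let $Z_N$ be a random walk in $\Re^m$ whose steps have mean zero and a finite nonsingular covariance. Let $W\ni0$ be a closed semialgebraic cone of codimension $d$. Suppose that, for large $N$, $\delta_N$ is nonincreasing with limit $0$ and $r_N=\sqrt N\delta_N$ is nondecreasing with limit $\infty$. Then, with probability 1,*
$$\liminf_{N\to\infty}\frac{\mathrm{dist}(Z_N,W)}{r_N}=\begin{cases}\infty,&\text{if }\sum_N\delta_N^{d-2}/N<\infty,\\[2pt]0,&\text{otherwise.}\end{cases}$$

*Proof* After a linear change of variables, the covariance is the identity. The series diverges for $d\le2$. If $d<2$, we append $2-d$ independent Gaussian coordinates and replace $W$ by $W\times\{0\}$, which can only increase the distance. So we may assume $d\ge2$.

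**Step 1: Balls.** Let $\psi$ be the Fourier transform of a smooth, even, compactly supported probability density on $\Re^m$. For large $R$, the functions
$$h_-(x)=(1-\|x\|^2)\psi(Rx)^2,\qquad h_+(x)=2\psi(x/R)^2$$
satisfy $h_-\le\mathbf 1_{\{\|x\|\le1\}}\le h_+$ and $\int h_->0$. Their Fourier transforms have compact support.

Let $\chi$ be the characteristic function of a step. For $h=h_\pm$, Fourier inversion gives
$$\mathrm E\,h\Big(\frac{Z_N-z}r\Big)=\Big(\frac r{2\pi\sqrt N}\Big)^m\int\hat h\Big(\frac{rt}{\sqrt N}\Big)e^{-\mathrm i\langle t,z\rangle/\sqrt N}\chi\Big(\frac t{\sqrt N}\Big)^N\mathrm dt.$$
Near the origin, $|\chi(t)|\le e^{-\|t\|^2/4}$. Hence there is $\bar r\ge1$ such that the integrand is bounded by $Ce^{-\|t\|^2/4}$ whenever $r\ge\bar r$. Taking $h=h_+$, we get
$$\Pr\{\|Z_N-z\|\le r\}\le C(r/\sqrt N)^m\qquad(r\ge\bar r,\ N\ge1,\ z\in\Re^m).\tag{6}$$
For $r=r_N$, dominated convergence shows that the integral equals $\hat h(0)(2\pi)^{m/2}e^{-\|z\|^2/(2N)}+o(1)$, uniformly in $z$. Taking $h=h_-$, we get for large $N$
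$$\Pr\{\|Z_N-z\|\le r_N\}\ge c\,\delta_N^m\qquad(\|z\|\le\sqrt N).\tag{7}$$

**Step 2: Neighborhoods of $W$.** Put $Q(l,r)=\sup_z\Pr\{\mathrm{dist}(z+Z_l,W)\le r\}$, which is nonincreasing in $l$. We claim that
$$Q(l,r)\le C(r/\sqrt l)^d\qquad(l\ge1,\ r\ge\bar r).\tag{8}$$
Fix $K\ge1$ with $mK^{-2}\le2^{-1-d/2}$. If $r\le\sqrt l$, then by F3) the part of $W$ within distance $(K+1)\sqrt l$ of $z$ is covered by $C(\sqrt l/r)^{m-d}$ balls of radius $r$. Applying (6) to the doubled balls yields
$$\Pr\{\mathrm{dist}(z+Z_l,W)\le r,\ \|Z_l\|\le K\sqrt l\}\le C(r/\sqrt l)^d.$$
For $r>\sqrt l$ this bound is trivial.

Split $Z_{2l}$ into two independent halves. When the first half has norm at most $K\sqrt l$, condition on the second. Otherwise, condition on the first and use Chebyshev's inequality. This gives
$$Q(2l,r)\le C(r/\sqrt l)^d+mK^{-2}Q(l,r).$$
The numbers $q_i=(2^{i/2}/r)^dQ(2^i,r)$ thus satisfy $q_0\le1$ and $q_{i+1}\le C+q_i/2$. They are bounded independently of $r$, and (8) follows.

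Let $E_N=\{\mathrm{dist}(Z_N,W)\le r_N\}$. By F2) and scaling, $W$ contains at least $c\,\delta_N^{d-m}$ points of norm at most $\sqrt N$ with mutual distances greater than $2r_N$. Hence (7) and (8) give, for $N\ge N_0$,
$$c\,\delta_N^d\le\Pr(E_N)\le C\delta_N^d.\tag{9}$$

**Step 3: The convergent case.** Here $d\ge3$ and $\sum_i\delta_{2^i}^{d-2}<\infty$. Fix $K'\ge1$, let $T=2^i$ be large, and put $r=K'\sqrt{2T}\delta_T$. Then $K'r_N\le r\le\sqrt T$ for $T\le N\le2T$.

Let $H_T$ be the event that $\mathrm{dist}(Z_N,W)\le r$ for some $N\in[T,2T]$. For $0\le l\le r^2/(2m)$, we have $\Pr\{\|Z_l\|\le r\}\ge1/2$. The Markov property at the first such $N$ therefore gives
$$\frac{r^2}{4m}\Pr(H_T)\le\sum_{N=T}^{3T}\Pr\{\mathrm{dist}(Z_N,W)\le2r\}\le CT(r/\sqrt T)^d.$$
Thus $\Pr(H_T)\le C(K'\delta_T)^{d-2}$. By the Borel–Cantelli lemma, the lower limit is at least $K'$, and $K'$ is arbitrary.

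**Step 4: The divergent case.** Put
$$Y_T=\sum_{N=N_0}^Tr_N^{-2}\mathbf 1_{E_N},\qquad\Lambda_T=\sum_{N=N_0}^T\frac{\delta_N^{d-2}}N\to\infty.$$
By (9), $c\Lambda_T\le\mathrm E[Y_T]\le C\Lambda_T$. For $M>N$, we have $\Pr(E_M\mid E_N)\le Q(M-N,r_M)$. Also, $r_N\le r_M\le\sqrt2r_N$ when $N\le M\le2N$. Separating $M\le2N$ from $M>2N$ and using (8), we obtain
$$\sum_{M=N}^Tr_M^{-2}\Pr(E_M\mid E_N)\le Cr_N^{-2}\Big(1+\sum_{l=1}^N\min\{1,(r_N/\sqrt l)^d\}\Big)+C\Lambda_T.$$
The first term is at most $C$ if $d\ge3$, and at most $C\log T$ if $d=2$. In both cases it is at most $C\Lambda_T$ for large $T$. Hence $\mathrm E[Y_T^2]\le C\Lambda_T^2$.

By the Paley–Zygmund inequality, $Y_T\to\infty$ with positive probability. By the Hewitt–Savage zero-one law, $E_N$ then occurs infinitely often with probability 1. Applying this to $\delta_N/j$ for $j=1,2,\dots$ shows that the lower limit is $0$. ∎

Taking $\delta_N=(\log N)^{-2}$, we see that if $d\ge3$, then with probability 1
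$$\mathrm{dist}(Z_N,W)\ge\sqrt N(\log N)^{-2}\qquad\text{for all large }N.\tag{10}$$

## 4 Convergence of the SAA Method

Given tolerances $\varepsilon_N\ge0$, the possible outputs of the method form the nonempty compact set
$$X_N=\{x\in S:g_N(x)\le\varepsilon_N\}.$$

**Definition 2** The method *converges to* $x^\circ$ in probability, or with probability 1, if $R_N=\max_{x\in X_N}\|x-x^\circ\|$ tends to $0$ in that sense.

Suppose that, with positive probability, all sequences $x_N\in X_N$ converge. They then have a common limit, as one sees by interlacing them. By the Hewitt–Savage law, the method converges with probability 1 to a nonrandom point. So Definition 2 covers this situation.

We consider the following tolerances.

A5) For large $N$, $N\varepsilon_N$ is positive and nonincreasing with limit $0$, and $N^p\varepsilon_N$ is nondecreasing for some $p<1+\gamma$.

Examples are $N^{-p}$ with $1<p<1+\gamma$, and $N^{-1}(\log N)^{-\beta}$ with $\beta>0$. From now on,
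$$\delta_N=\sqrt{N\varepsilon_N},\qquad\eta_N=\frac{\log N}{\sqrt N},\qquad Z_N=\sum_{j=1}^NB_{\omega^j},\qquad B_N=\frac{Z_N}N.$$
Under A5), Theorem 1 applies to $Z_N$ and $\delta_N$. Moreover, both $\eta_N^{1+\gamma}$ and $1/N$ are $o(\sqrt{\varepsilon_N})$.

We record two properties of the gap function. Using $x+t(y-x)$ in the definition of $g_N$ gives
$$\langle f_N(x),x-y\rangle\le\frac{g_N(x)}t+\frac{\alpha\|G\|t}2\|x-y\|^2\qquad(x,y\in S,\ 0<t\le1).\tag{11}$$
In particular, if $0<\varepsilon_N\le1$, the choice $t=\sqrt{\varepsilon_N}$ gives
$$\langle f_N(x),x-y\rangle\le C\sqrt{\varepsilon_N}\qquad(x\in X_N,\ y\in S).\tag{12}$$
Next, for $x\in S$ and $e\in\Re^n$,
$$\langle f_N(x)+e,y-x\rangle\ge0\ \ \forall y\in S\quad\Longrightarrow\quad g_N(x)\le C\|e\|^2.\tag{13}$$
The same implication holds for $f$ and $g$.

**Lemma 4** *Assume* A1)–A3)*. Let $\mathcal Y_N\subset S$ be nonrandom finite sets whose sizes grow at most polynomially. Then $\max_{y\in\mathcal Y_N}\|f_N(y)-f(y)\|=O(\eta_N)$ with probability 1.*

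*Proof* Since $\mathrm E[\phi^2]<\infty$, almost surely $\max_{j\le N}\phi(\omega^j)\le\sqrt N$ for large $N$. We may therefore replace $F$ by $F\mathbf 1_{\{\phi\le\sqrt N\}}$, which changes the mean by at most $\mathrm E[\phi^2]/\sqrt N$.

By Bernstein's inequality, one coordinate of the truncated average at one point deviates from its mean by more than $t/\sqrt N$ with probability at most $2\exp\{-t^2/(2\mathrm E[\phi^2]+4t/3)\}$. Take $t$ to be a large multiple of $\log N$, sum over points and coordinates, and apply the Borel–Cantelli lemma. ∎

Let $\pi(x)$ be the point of $X^*$ nearest to $x$. The next lemma reduces the SAA problem to the skew problem on $X^*$. Its first part compares resolvents, an idea used in [8, 18].

**Lemma 5** *Assume* A1)–A5)*. With probability 1:*

1) $\max_{x\in X_N}\|x-\pi(x)\|=O(\eta_N^\gamma)$;

2) $\max_{x\in X_N}\Gamma(B_N,\pi(x))\le C\sqrt{\varepsilon_N}$ *for large $N$;*

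3) $\mathrm{dist}(y,X_N)^2\le C\,\Gamma(B_N,y)/\sqrt{\varepsilon_N}+o(1)$*, uniformly in $y\in X^*$.*

*Proof* 1) Let $J(x)$ be the unique solution of the variational inequality on $S$ for the map $y\mapsto f(y)+y-x$. Define $J_N(x)$ in the same way from $f_N$. Both maps are nonexpansive. Adding the two defining inequalities and using the monotonicity of $f_N$ gives
$$\|J_N(x)-J(x)\|\le\|f_N(J(x))-f(J(x))\|.$$
Lemma 4, applied to the image under $J$ of a $1/N$-net of $S$, yields $\sup_S\|J_N-J\|=O(\eta_N)$.

Let $x\in X_N$ and $y=J_N(x)$. Then
$$\|x-y\|^2\le\langle f_N(y),x-y\rangle\le\langle f_N(x),x-y\rangle.$$
By (11) with $t=\min\{1,(\alpha\|G\|)^{-1}\}$, we get $\|x-y\|\le C\sqrt{\varepsilon_N}$. Hence $\|x-J(x)\|=O(\eta_N)$ uniformly on $X_N$. By (13), $g(J(x))=O(\eta_N^2)$, and A4) proves 1).

2) For $x\in S$ and $y\in X^*$, monotonicity and (1) give
$$\langle f_N(x),x-y\rangle\ge\langle f_N(y)-f(y),x-y\rangle=\langle B_N(y),\pi(x)-y\rangle+\langle f_N(y)-f(y),x-\pi(x)\rangle.$$
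Let $x\in X_N$, and let $y$ belong to a nonrandom $1/N$-net of $X^*$. By Lemma 4 and 1), the last term is $O(\eta_N^{1+\gamma})$. In view of (3),
$$\langle B_N(\pi(x)),\pi(x)-y\rangle=\langle B_N(y),\pi(x)-y\rangle\le\langle f_N(x),x-y\rangle+o(\sqrt{\varepsilon_N}).\tag{14}$$
The first and last inner products are affine in $y$, with slopes bounded by $N^{-1}\sum_{j\le N}\phi(\omega^j)=O(1)$. Since $1/N=o(\sqrt{\varepsilon_N})$, (14) holds uniformly for all $x\in X_N$ and $y\in X^*$. Now 2) follows from (12).

3) Given $y\in X^*$, put $\lambda=c\sqrt{\varepsilon_N}$ and let $x$ solve the variational inequality on $S$ for $f_N(\cdot)+\lambda(\cdot-y)$. If $c$ is small enough, (13) shows that $x\in X_N$. Testing at $y$ and using (14), we obtain
$$\lambda\|x-y\|^2\le\langle f_N(x),y-x\rangle\le\langle B_N(y),y-\pi(x)\rangle+o(\sqrt{\varepsilon_N})\le\Gamma(B_N,y)+o(\sqrt{\varepsilon_N}).$$
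Division by $\lambda$ proves 3). ∎

Lemmas 2 and 5 have two consequences when $x^\circ$ is a center. With probability 1,
$$R_N\le O(\eta_N^\gamma)+\frac{C\sqrt N\delta_N}{s(Z_N)}\qquad\text{for large }N,\tag{15}$$
$$\liminf_{N\to\infty}\frac{s(Z_N)}{\sqrt N\delta_N}=0\quad\Longrightarrow\quad\limsup_{N\to\infty}R_N\ge r_0.\tag{16}$$

We first characterize convergence in probability.

**Theorem 2** *Assume* A1)–A5)*.*

1) *If the method converges in probability to $x^\circ$, then $x^\circ\in X^*$ and every $B\in V$ vanishes at $x^\circ$. If $X^*$ is a polytope, then also $x^\circ\in\mathrm{ri}\,X^*$.*

2) *The method converges in probability to a point $x^\circ\in\mathrm{ri}\,X^*$ if and only if $x^\circ$ is a center and $d\ge1$.*

*Proof* By the central limit theorem, $Z_N/\sqrt N$ converges in law to a Gaussian element $Z$ whose support is $V$.

1) Lemma 5 gives $x^\circ\in X^*$ and, for large $N$,
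$$\Gamma(Z_N/\sqrt N,x^\circ)\le C\delta_N+C\|Z_N/\sqrt N\|R_N.$$
The right side tends to $0$ in probability, so $\Gamma(Z,x^\circ)=0$ almost surely. By continuity, $\Gamma(B,x^\circ)=0$ for all $B\in V$. Applying this to $B$ and $-B$ shows that $B(x^\circ)$ is orthogonal to $X^*-x^\circ$. Hence $B(x^\circ)=0$.

Suppose that $X^*$ is a polytope and $x^\circ\notin\mathrm{ri}\,X^*$. Lemma 2 gives points $y_N\in X^*$ with $\Gamma(B_N,y_N)=0$ and $\|y_N-x^\circ\|=r_0$. By Lemma 5, $\mathrm{dist}(y_N,X_N)\to0$. Thus $\liminf R_N\ge r_0$ with probability 1, a contradiction.

2) If the method converges to $x^\circ$, then $x^\circ$ is a center by 1). If $d=0$, the polynomial $\det A_B$ vanishes on an open subset of $V$, and hence on $V$. Lemma 2 again gives points $y_N$ as above, with the same contradiction.

Conversely, let $x^\circ$ be a center and $d\ge1$. Then $\Sigma$ is a null set, so $s(Z)>0$ almost surely. Since $\delta_N\to0$, (15) gives $R_N\to0$ in probability. ∎

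The next theorem treats convergence with probability 1. By Theorem 2, it covers every possible limit when $X^*$ is a polytope.

**Theorem 3** *Assume* A1)–A5)*, and let $x^\circ\in\mathrm{ri}\,X^*$.*

1) *If the method converges to $x^\circ$ with probability 1, then $x^\circ$ is a center and $\sum_N\delta_N^{d-2}/N<\infty$.*

2) *Let $\varepsilon_N=N^{-p}$ with $1<p<1+\gamma$. The method converges to $x^\circ$ with probability 1 if and only if $x^\circ$ is a center and $d\ge3$. In that case, $R_N=O(N^{-(p-1)/2}(\log N)^q)$ with probability 1 for some $q$.*

*Proof* 1) The point $x^\circ$ is a center by Theorem 2. Suppose that the series diverges. Since $s(Z_N)\le C\,\mathrm{dist}(Z_N,\Sigma)$, Theorem 1 with $W=\Sigma$ gives the hypothesis of (16). So $R_N$ does not tend to $0$.

2) Necessity follows from 1), because the series diverges for $d\le2$. Conversely, let $x^\circ$ be a center and $d\ge3$. The functions $s$ and $\mathrm{dist}(\cdot,\Sigma)$ are continuous and semialgebraic, and they have the same zeros. By F1) on the unit sphere of $V$ and homogeneity, there is $b\ge1$ with
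$$s(B)\ge c\,\mathrm{dist}(B,\Sigma)^b\|B\|^{1-b}\qquad(B\ne0).$$
By the law of the iterated logarithm, $\|Z_N\|\le\sqrt N\log N$ for large $N$. Together with (10), this gives $s(Z_N)\ge c\sqrt N(\log N)^{-3b}$. The assertion follows from (15), with $q=3b$. ∎

Two consequences need no assumption on the shape of $X^*$ or on the position of the limit.

**Corollary 1** *Assume* A1)–A5)*. If $1\le k\le3$, the method does not converge with probability 1. If $k\ge1$ and every $F(\cdot,\omega)$ is a gradient, it does not converge in probability.*

*Proof* Let $x^\circ$ be a limit in either sense, and fix $y\in X^*\setminus\{x^\circ\}$. By Theorem 2, $B(y)=A_B(y-x^\circ)$ for all $B\in V$. This vector is orthogonal to $y-x^\circ$, so the subspace $W=\{B\in V:B(y)=0\}$ has codimension at most $k-1$. If $k\le3$, Theorem 1 gives $\liminf\|B_N(y)\|/\sqrt{\varepsilon_N}=0$. By Lemma 5, $\liminf\mathrm{dist}(y,X_N)=0$ almost surely, which excludes convergence with probability 1.

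For gradients, $A_{B_\omega}$ is both symmetric and skew-symmetric. Hence $V=\{0\}$, and Lemma 5 gives $\mathrm{dist}(y,X_N)\to0$ almost surely. This excludes convergence in probability. ∎

We can now determine the dimensions in which sampling can select a solution.

**Theorem 4** *Let $k\ge1$, and let $\{\varepsilon_N\}$ satisfy* A5) *with $\gamma=1$. Consider the problems that satisfy* A1)–A5) *with these tolerances and have a $k$-dimensional polytope as solution set.*

1) *The method converges in probability for some such problem if and only if $k$ is even.*

2) *The method converges with probability 1 for some such problem if and only if*
$$\sum_N\frac{(N\varepsilon_N)^{(\rho(k)-3)/2}}N<\infty.\tag{17}$$

*Both statements remain true for arbitrary $k$-dimensional solution sets if the limit is required to lie in $\mathrm{ri}\,X^*$.*

*Proof* By Theorem 2 and Lemma 3, convergence in probability implies $1\le d\le\rho(k)-1$, so $k$ is even. By Theorem 3, convergence with probability 1 implies $\sum_N\delta_N^{d-2}/N<\infty$. Since $\delta_N\to0$ and $d-2\le\rho(k)-3$, (17) follows.

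For the converses, let $k$ be even, as (17) also requires. Put $m=\rho(k)-1$, let $\omega$ be uniform on $\{-1,1\}^m$, and take
$$S=[-1,1]^k,\qquad F(x,\omega)=\sum_{i=1}^m\omega_iA_ix,$$
with $A_i$ as in (5). Then $f=0$ and $X^*=S$, so A1)–A4) hold with $\gamma=1$. The origin is a center, $\Sigma=\{0\}$ and $d=m\ge1$. Theorem 2 gives convergence in probability.

Moreover, $s(Z_N)=\|\omega^1+\dots+\omega^N\|$. If (17) holds, Theorem 1 with $W=\{0\}$ gives $s(Z_N)/(\sqrt N\delta_N)\to\infty$. By (15), the method converges with probability 1. ∎

Table 1 evaluates (17) for some tolerances. For $\varepsilon_N=N^{-1}(\log N)^{-\beta}$, the condition reads $\beta(\rho(k)-3)>2$.

**Table 1** Dimensions of polytopes $X^*$ that allow convergence with probability 1

| Tolerance $\varepsilon_N$ | Possible dimensions |
|---|---|
| $N^{-p}$, $1<p<1+\gamma$ | multiples of 4 |
| $N^{-1}(\log N)^{-\beta}$, $\beta>2$ | multiples of 4 |
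| $N^{-1}(\log N)^{-\beta}$, $2/5<\beta\le2$ | multiples of 8 |
| $N^{-1}(\log N)^{-\beta}$, $1/3<\beta\le2/5$ | multiples of 16 |
| $N^{-1}(\log N)^{-\beta}$, $2/7<\beta\le1/3$ | multiples of 32 |

For a zero-sum game with random payoff matrix $M(\omega)$, the set $S$ is a product of two simplices and $F(x_1,x_2,\omega)=(M(\omega)x_2,-M(\omega)^{\mathrm T}x_1)$. The obstruction then applies to each player.

**Corollary 2** *Let $M(\omega)$ be square integrable, and let $\varepsilon_N=N^{-p}$ with $1<p<2$. If the method converges with probability 1, then the two players' optimal strategy sets in the mean game have the same dimension $l$, and $4$ divides $l$. Every positive multiple of four occurs.*

*Proof* Assumptions A1)–A5) hold with $\gamma=1$, and $X^*$ is the product of the two optimal polytopes. The case of a unique equilibrium is trivial. Otherwise, write $L=L_1\times L_2$. Each $A_B$ has the form $(z_1,z_2)\mapsto(Mz_2,-M^{\mathrm T}z_1)$ with $M:L_2\to L_1$.

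By Theorems 2 and 3 and Lemma 3, there are three such maps $M_1,M_2,M_3$ whose nontrivial linear combinations are all invertible. Thus $\dim L_1=\dim L_2=l$. The vectors $z$, $M_1^{-1}M_2z$ and $M_1^{-1}M_3z$ are independent for every $z\ne0$. The tangential parts of the last two are independent fields on the unit sphere of $L_2$. Hence $\rho(l)\ge3$, and $4$ divides $l$.

Conversely, let $4$ divide $l$, and take $l\times l$ matrices $A_1,A_2,A_3$ as in (5). Let the columns of $O$ be an orthonormal basis of the vectors in $\Re^{l+1}$ with coordinate sum zero. Put $M(\omega)=O(\sum_i\omega_iA_i)O^{\mathrm T}$, with $\omega$ uniform on $\{-1,1\}^3$. All strategies are optimal in the mean game, the pair of uniform strategies is a center, and $d=3$. So Theorem 3 applies. ∎

We return to the exact minimizers considered in [4]. Call two problems *equivalent* if they have the same solution set and the same law of $B_\omega$, after an isometric identification of the affine hulls of their solution sets.

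**Theorem 5** *Assume* A1)–A4)*, and let $X^*$ be a polytope. The following statements are equivalent.*

1) *There is a center, and $d\ge3$.*

2) *For every equivalent problem satisfying* A1)–A4)*, the method with $\varepsilon_N=0$ converges with probability 1.*

*Proof* Exact minimizers belong to $X_N$ for every tolerance, so 1) implies 2) by Theorem 3.

Assume 2). Consider first the problem with feasible set $X^*$ and mapping $B_\omega$. Its exact SAA solution sets are $\{y\in X^*:\Gamma(B_N,y)=0\}$. Let $x^\circ$ be their limit. These sets trivially satisfy parts 1) and 2) of Lemma 5, and they satisfy part 3) at points with $\Gamma(B_N,y)=0$. The necessity arguments of Theorem 2 used nothing more. Hence $x^\circ$ is a center and $d\ge1$.

Let $e_1,\dots,e_k$ be an orthonormal basis of $L$, and let $r_0$ be as in the proof of Lemma 2. For each $u=x^\circ+r_0e_j$, we define a problem in the variables $x\in X^*$ and $z_1,z_2,z_3$ in the unit ball of $L$. Its mapping is
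$$\Big(B_\omega(x)+\sum_{i=1}^3\zeta_iz_i,\ \ \big(\|z_i\|^2z_i-\zeta_i(x-u)\big)_{i=1}^3\Big),$$
where $\zeta$ is uniform on $\{-1,1\}^3$ and independent of $\omega$. This is the gradient of $\frac14\sum_i\|z_i\|^4$ plus a skew map, so it is monotone. The mean problem is semialgebraic and has the solution set $X^*\times\{0\}$. Thus the problem satisfies A1)–A4) and is equivalent to the given one.

Use the same samples for all $k$ problems. By Theorem 2, their exact solutions converge in probability to $(x^\circ,0)$. By 2), they do so with probability 1.

Let $\bar\zeta$ be the sample mean of $\zeta$, and let $(x_N,z)$ be an exact solution. For large $N$, we have $x_N\ne u$ and $D\|\bar\zeta\|\le1$. Strict monotonicity in $z_i$ then gives $\|z_i\|^2z_i=\bar\zeta_i(x_N-u)$. Substituting this into the inequality for $x_N$ and using (3), we get
$$\lambda_N\|x_N-u\|^{-2/3}\langle x_N-u,x_N-y\rangle\le\Gamma(B_N,y)\qquad(y\in X^*),\tag{18}$$
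where $\lambda_N=\sum_i|\bar\zeta_i|^{4/3}$. By (10), $\lambda_N\ge N^{-3/4}$ for large $N$.

Suppose that $d\le2$. Theorem 1, with $N^{-1/4}$ in place of $\delta_N$, gives almost surely a subsequence along which $s(B_N)=o(N^{-3/4})$. Let $v_N$ be the unit vectors supplied by Lemma 2. After a further extraction, $v_N\to v$. Put $y=x^\circ\pm r_0v_N$ in (18), divide by $\lambda_N$, and pass to the limit. This gives $\langle e_j,v\rangle=0$ for every $j$, which contradicts $\|v\|=1$. Hence $d\ge3$. ∎

## 5 Examples

The first example is the smallest instance of Theorem 4 with convergence with probability 1. The others explain the restrictions in our theorems.

**Example 1** Let $S=[-1,1]^4$, let $\omega$ be uniform on $\{-1,1\}^3$, and let
$$F(x,\omega)=\begin{pmatrix}-\omega_1x_2-\omega_2x_3-\omega_3x_4\\ \omega_1x_1-\omega_3x_3+\omega_2x_4\\ \omega_2x_1+\omega_3x_2-\omega_1x_4\\ \omega_3x_1-\omega_2x_2+\omega_1x_3\end{pmatrix}.$$
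This is multiplication by an imaginary quaternion. Every point of $S$ solves (1), the origin is a center, and $d=3$. For $\varepsilon_N=N^{-p}$ with $1<p<2$, the method converges to the origin with probability 1. If $\omega_3$ is replaced by $0$, then $d=2$. The method still converges in probability, but no longer with probability 1.

**Example 2** A curved solution set allows a limit on its boundary in every dimension $k\ge4$. Let
$$S=\{(t,z)\in\Re\times\Re^{k-1}:(t-1)^2+\|z\|^2\le1\},\qquad F(t,z,\omega)=(\langle\omega,z\rangle,-t\omega),$$
with $\omega$ uniform on $\{-1,1\}^{k-1}$. Then $X^*=S$. By (10), the sample mean $w$ of $\omega$ satisfies $\|w\|\ge N^{-1/2}(\log N)^{-2}$ for large $N$.

For $(t,z)\in X_N$, apply (12) at the point $y=(t^2/4,\ tw/(2\|w\|))\in S$. This gives $\|w\|t^2/4\le C\sqrt{\varepsilon_N}$. Since $\|z\|^2\le2t$, the method with $\varepsilon_N=N^{-p}$, $p>1$, converges to the origin with probability 1. So the polytope assumption in Theorem 4 cannot simply be omitted, and the bound $k\le3$ in Corollary 1 is sharp.

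**Example 3** Very small tolerances allow selection by second-order effects. Let $S=[-1,1]\times[-1,1]^3$ and
$$F(t,z,\omega)=(\langle\omega,z\rangle,\ z-t\omega),$$
with $\omega$ uniform on $\{-1,1\}^3$. Here $X^*=[-1,1]\times\{0\}$, $k=1$ and $\gamma=1$. Let $w$ be the sample mean of $\omega$. Applying (12) at $y=(0,tw)$ gives
$$\|z\|^2+t^2\|w\|^2\le C\sqrt{\varepsilon_N}\qquad\text{on }X_N.$$
By (10), the method with $\varepsilon_N=N^{-p}$ converges to the origin with probability 1 when $p>2$. For $1<p<2$, it does not even converge in probability, by Theorem 4. Thus, for $\gamma=1$, the exponent $1+\gamma$ in A5) cannot be increased.

**Example 4** Tolerances $\varepsilon_N\ge1/N$ never allow selection under A1)–A3). For $y\in X^*$, (13) gives $g_N(y)\le C\|f_N(y)-f(y)\|^2$. By the central limit theorem, $\liminf_N\Pr\{y\in X_N\}>0$. Since this holds for every $y\in X^*$, the method does not converge in probability when $k\ge1$.

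## 6 Conclusions

Uniqueness of the solution is not necessary for convergence of the SAA method for monotone variational inequalities. Under A1)–A4), for a polytope of solutions and tolerances $N^{-p}$ with $1<p<1+\gamma$, convergence with probability 1 is equivalent to the existence of a center together with a rotation index of at least three. The number three comes from the transience of random walks, and the topology of spheres turns it into divisibility of the dimension by four. We have not treated the endpoint $p=1+\gamma$, and we have not characterized convergence to boundary points of solution sets that are not polytopes.
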